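# Global Optimality Conditions at Extreme Points on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strekalovsky showed that a global maximum of a convex function with a compact Lebesgue (sublevel) set can be recognized from linearizations at the extreme points of that set alone. We ask on which Hadamard manifolds this remains true, and we answer the question for all symmetric ones, $M=M_0\times\mathbb R^m$ with $M_0$ of noncompact type or a point. For finite geodesically convex functions, at levels above the infimum with compact Lebesgue set, the condition is always sufficient if and only if $M_0$ has rank at most one. In particular, it fails on positive definite matrices of order $n\ge3$ with the affine-invariant metric. The companion criterion for inclusion into an arbitrary compact convex set, which uses normal cones at extreme points, holds if and only if $M_0$ is a point or a real hyperbolic space.

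**Key words:** Lebesgue set, Normal cone, Extreme points, Hadamard manifold, Symmetric space.

## 1. Introduction

A point $z\in D\subset\mathbb R^n$ maximizes a convex function $f$ over $D$ exactly when $D$ lies in the Lebesgue set
$$S(f,z)=\{x\mid f(x)\le f(z)\}.$$
If $\inf f<f(z)$, this inclusion can be checked by linearizing $f$ at all points of the level surface [2, 3]. Strekalovsky [1] showed that, for compact $S(f,z)$, the extreme points suffice. That is, $z$ is a global maximizer if and only if
$$\partial f(y)\subset N(y|D)\qquad\forall y\in\operatorname{Ext}S(f,z).\tag{1}$$
His treatment of reverse convex problems uses a companion criterion. A set $D$ lies in a compact convex set $C$ if and only if
$$N(y|C)\subset N(y|D)\qquad\forall y\in\operatorname{Ext}C.\tag{2}$$
A closely related statement is Theorem 3.3 of [4].

Both conditions make sense on a Hadamard manifold $M$, that is, a complete simply connected manifold of nonpositive curvature. One only replaces $x-y$ by $\log_yx=\exp_y^{-1}x$. Their necessity is then immediate. They are also sufficient if $y$ runs over the whole boundary, as one sees by projecting a point of $D$ onto the convex set. Since the Krein–Milman theorem holds for compact convex subsets of $M$ [6], one may expect the reduction to extreme points to survive as well. We study the following two properties of $M$.

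**(F)** For every convex $f:M\to\mathbb R$ and every $z\in D\subset M$ with $S(f,z)$ compact and $\inf f<f(z)$, condition (1) implies that $z$ maximizes $f$ over $D$.

**(S)** For every nonempty compact convex $C\subset M$ and every $D\subset M$, condition (2) implies $D\subset C$.

A symmetric Hadamard manifold has the form $M_0\times\mathbb R^m$, where $M_0$ is a point or a symmetric space of noncompact type. Theorems 1 and 2 give the complete answer for these spaces.

| $M_0$ | (F) | (S) |
|---|---|---|
| a point or a real hyperbolic space | holds | holds |
| any other space of rank one | holds | fails |
| rank at least two | fails | fails |

In higher rank, (1) can hold at a point that is not even a local maximizer. We also obtain results without symmetry. Property (F) holds on the product of any negatively curved Hadamard manifold with $\mathbb R^m$, and fails on every product of two non-flat Hadamard manifolds. Property (S) holds on every Hadamard surface, and fails for some arbitrarily small perturbations of hyperbolic 3-space.

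In a linear space, a supporting hyperplane cuts out a face of $C$, and the extreme points of that face are extreme in $C$. This step breaks down under curvature. A segment in the boundary of $C$ may end, on both sides, in the interior of other segments of the boundary.

Earlier work touches the question from several sides. Hosseini [5] gives global optimality conditions for concave minimization on Riemannian manifolds. Kristály, Li, López and Nicolae [8] show that several identities of linear convexity force a Hadamard manifold to be flat. Monod [7] disproves the Krein–Milman theorem in CAT(0) spaces without compactness, whereas all our counterexamples are compact. Closest in method are Lytchak and Petrunin [9]. They prove that, for generic metrics in dimension at least three, extreme points are dense in the boundary of a convex body. We use their key lemma, but our counterexamples require the opposite behaviour: open pieces of the boundary without extreme points. We know of no earlier study of (F) or (S) on manifolds.

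Section 2 reformulates the two properties and proves the positive results. Section 3 settles (F), and Section 4 settles (S).

## 2. Normal cones and inclusions of sets

Convexity always means geodesic convexity. A point of a convex set is *extreme* if it is not interior to a geodesic segment in the set. Put
$$N(y|D)=\{\nu\in T_yM\mid\langle\nu,\log_yx\rangle\le0\ \ \forall x\in D\},$$
$$\partial f(y)=\{\xi\in T_yM\mid f(x)\ge f(y)+\langle\xi,\log_yx\rangle\ \ \forall x\in M\}.$$
A finite convex function is locally Lipschitz, and its directional derivative $f'(y;\cdot)$ is the support function of $\partial f(y)$ [15].

For a closed convex set $C$ and $y\in C$, let $T(y|C)$ be the closed cone generated by $\log_yC$. It is convex, and its polar is $N(y|C)$. We use the following facts from [9, Key Lemma 2.1 and Observation 2.2].

**(LP)** Let an open geodesic segment run in a closed convex set. Then the tangent cones of the set are parallel along the segment. A Jacobi field that belongs to these cones at two points belongs to them at all points in between.

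We say that $y\in C$ *detects* $x$ if $\log_yx\notin T(y|C)$. Thus (2) says that no point of $D$ is detected by an extreme point of $C$.

LEMMA 1. *Let $f$ be finite and convex, $\inf f<f(z)$ and $C=S(f,z)$. Then (1) and (2) are equivalent. In particular, (S) implies (F).*

*Proof.* At an extreme point $y$ we have $f(y)=f(z)$. It suffices to show that $T(y|C)=\{w\mid f'(y;w)\le0\}$. The inclusion $\subset$ follows from convexity. Conversely, let $f'(y;w)\le0$ and $f(v)<f(z)$. For $\varepsilon>0$ the derivative in the direction $w+\varepsilon\log_yv$ is negative, so this vector lies in $T(y|C)$. Let $\varepsilon\to0$. □

Call a boundary point $z$ of a compact convex set $C$ *hidden* if it has a neighbourhood in which no point is detected by an extreme point of $C$. A hidden point disproves (S). It also disproves (F) if $C$ is a Lebesgue set as in Lemma 1.

LEMMA 2. *Suppose that $z\in\operatorname{bd}C$ is not hidden. Then there are $x_k\to z$, extreme points $y_k\to y$, and unit vectors $\nu_k\in N(y_k|C)$ with $\nu_k\to\nu$, such that*
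$$\langle\nu_k,\log_{y_k}x_k\rangle>0,\qquad\nu\in N(y|C),\qquad\langle\nu,\log_yz\rangle=0,\qquad[y,z]\subset\operatorname{bd}C.$$

*Proof.* The sequences exist by the definition and by compactness. In the limit $\nu\in N(y|C)$ and $\langle\nu,\log_yz\rangle\ge0$. Equality holds because $z\in C$. Hence $\langle\nu,\log_y\cdot\rangle$ vanishes on $[y,z]$. This function is nonpositive on $C$ and has no critical points, so it is negative on $\operatorname{int}C$. □

For a convex function $h$ on a convex set $Q$, define the slope $\sigma(y)\in[0,\infty]$ as the least $\sigma\ge0$ such that
$$h(p)\ge h(y)-\sigma\,d(y,p)\qquad\forall p\in Q.$$

LEMMA 3. *Let $M_1$ be a Hadamard manifold of negative curvature, $Q\subset M_1$ closed and convex, and $h:Q\to\mathbb R$ convex and lower semicontinuous. Let $\gamma:(-\varepsilon,\varepsilon)\to Q$ be a unit speed geodesic with $h(\gamma(t))=h(\gamma(0))+at$ and $\sigma(\gamma(0))<\infty$. Then $\sigma(\gamma(t))=|a|$ for all $t$.*

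*Proof.* Let $T_t$ be the tangent cone of the epigraph of $h$ at $(\gamma(t),h(\gamma(t)))$. Then $\sigma(\gamma(t))$ is the least $\sigma\ge0$ such that $r\ge-\sigma|w|$ for all $(w,r)\in T_t$. By (LP) it does not depend on $t$. Since $\pm(\gamma',a)\in T_t$, we have $\sigma\ge|a|$.

Suppose that $\sigma>|a|$, and take $(w,r)\in T_0$ with $r<-|a||w|$. Subtracting a multiple of $(\gamma',a)$ and rescaling, we get an element $(w,-1)\in T_0$ with $w\perp\gamma'$. Choose such a $w$ of least norm. It is nonzero because $\sigma<\infty$.

Let $W$ be the Jacobi field along $\gamma$ that agrees at $t=\pm\varepsilon/2$ with the parallel translates of $w$. Then $W\perp\gamma'$, and $|W|^2$ is strictly convex because the curvature is negative. Thus $|W(0)|<|w|$. But (LP) gives $(W(0),-1)\in T_0$, a contradiction. □

PROPOSITION 1. *Let $M_1$ be a Hadamard manifold of negative curvature and $m\ge0$.*

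i) *$M_1\times\mathbb R^m$ has property (F).*

ii) *If $M_1$ has property (S), then so has $M_1\times\mathbb R^m$.*

*Proof.* Let $C$ be compact and convex, and let $x=(x_1,x_2)\notin C$. In case i), let $C=\{f\le c\}$ with $\inf f<c$. We must find an extreme point that detects $x$. Denote by $Q$ the projection of $C$ to $M_1$.

1\) Suppose that $x_1\notin Q$. We first find $y_1\in\operatorname{Ext}Q$ that detects $x_1$. In case ii) this is the hypothesis.

In case i), all Lebesgue sets of $f$ are compact, since one of them is. So $g(p)=\min_tf(p,t)$ is finite and convex, and $Q=\{g\le c\}$. The point $y_1\in Q$ nearest to $x_1$ detects $x_1$, and $g(y_1)=c$. If $y_1$ were not extreme, $g$ would be constant on a geodesic through it. By Lemma 3, $y_1$ would then minimize $g$, contrary to $\inf g<c$.

Now take an extreme point $y_2$ of the fibre of $C$ over $y_1$. The point $(y_1,y_2)$ is extreme in $C$. Its tangent cone projects into $T(y_1|Q)$, so it detects $x$.

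2\) Suppose that $x_1\in Q$. Separating $x_2$ from the fibre over $x_1$, we find $e\in\mathbb R^m$ with $\langle e,x_2\rangle<h(x_1)$, where
$$h(p)=\min\{\langle e,t\rangle\mid(p,t)\in C\}.$$
The function $h$ is bounded, convex and lower semicontinuous on $Q$. Put $r=d(\cdot,x_1)$, and put $\Psi=h-\sigma r$ wherever $\sigma$ is finite.

Let $p_\lambda$ minimize $h+\lambda r$. Then $\sigma(p_\lambda)\le\lambda$ and $h(p_\lambda)+\lambda r(p_\lambda)\le h(x_1)$. As $\lambda\to\infty$, we get $p_\lambda\to x_1$, and then $h(p_\lambda)\to h(x_1)$ and $\lambda r(p_\lambda)\to0$ by lower semicontinuity. Fix $\lambda$ with $\Psi(p_\lambda)>\langle e,x_2\rangle$.

The function $\sigma$ is lower semicontinuous, so $Q_\lambda=\{\sigma\le\lambda\}$ is compact. On this set $h$ is Lipschitz, and hence $\Psi$ is upper semicontinuous. Among the maximizers of $\Psi$ on $Q_\lambda$ choose one, $y_1$, with the largest $r$.

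3\) We claim that $h$ is not affine on any unit speed geodesic $\gamma$ in $Q$ having $\gamma(0)=y_1$ as an interior point. Otherwise, orient $\gamma$ so that $h$ has derivative $a\ge0$ along it. By Lemma 3, $\gamma$ runs in $Q_\lambda$ and
$$\Psi(\gamma(t))=h(y_1)+a\,[\,t-r(\gamma(t))\,].$$
This function is nondecreasing, so it is constant for $t\ge0$. If $a>0$, then $r(\gamma(t))=r(y_1)+t$ for $t\ge0$, contrary to the choice of $y_1$. If $a=0$, all points of $\gamma$ are maximizers, and the strict convexity of $r^2$ gives the same contradiction.

4\) Let $y_2$ be an extreme point of $\{t\mid(y_1,t)\in C,\ \langle e,t\rangle=h(y_1)\}$. Consider a geodesic $(\gamma(s),y_2+sb)$ in $C$ passing through $y=(y_1,y_2)$ at $s=0$. Then
$$h(\gamma(s))\le h(y_1)+s\langle e,b\rangle,$$
and convexity forces equality. By step 3, $\gamma$ is constant. Then $b=0$ by the choice of $y_2$. Thus $y\in\operatorname{Ext}C$.

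Every $(w,t)\in T(y|C)$ satisfies $\langle e,t\rangle\ge-\sigma(y_1)|w|$. The vector $\log_yx$ violates this inequality, because $\langle e,x_2\rangle<\Psi(y_1)$. □

## 3. Convex maximization on a symmetric space

THEOREM 1. *A symmetric Hadamard manifold $M=M_0\times\mathbb R^m$ has property (F) if and only if $\operatorname{rank}M_0\le1$.*

*If $\operatorname{rank}M_0\ge2$, there are a convex function $F:M\to\mathbb R$ and a point $z$, with $S(F,z)$ compact and $\inf F<F(z)$, such that (1) holds for every sufficiently small closed ball $D$ centred at $z$, although $z$ is not a local maximizer of $F$.*

*Proof.* The Euclidean case is in [1], and rank one is covered by Proposition 1. Let the rank be at least two. We construct a Lebesgue set with a hidden point. It suffices to do this for $m=0$: if $z$ is hidden in $\{F\le1\}$, then $(z,0)$ is hidden in the product set $\{\max(F,|t|)\le1\}$.

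1\) *Notation* (see [14]). Write $M_0=G/K$ and $\mathfrak g=\mathfrak k\oplus\mathfrak p$, identify $\mathfrak p$ with $T_oM_0$, and put $\exp=\exp_o$. Identify the tangent space at $\exp Y$ with $\mathfrak p$ by radial parallel transport. Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ and an open Weyl chamber $\mathfrak a^+$. For positive roots $\alpha$, let $\mathfrak p_\alpha$ and $\mathfrak k_\alpha$ be the root spaces. We use the standard fact that
$$\langle\xi,v\rangle=\max_{k\in K}\langle\operatorname{Ad}(k)\xi,v\rangle\iff\xi,v\text{ lie in a common closed Weyl chamber}.\tag{3}$$

Call a root even or odd according to its height. This is a signature of roots in the sense of [12]. Multiplying the odd root spaces of $\mathfrak g$ by $-1$ defines an automorphism that commutes with the Cartan involution. Its eigenspaces in $\mathfrak p$ are
$$\mathfrak p_+=\mathfrak a\oplus\bigoplus_{\alpha\text{ even}}\mathfrak p_\alpha,\qquad\mathfrak p_-=\bigoplus_{\alpha\text{ odd}}\mathfrak p_\alpha.$$
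Let $\mathfrak k_+$ be its fixed algebra in $\mathfrak k$. Let $K_+\subset L$ be the connected groups with Lie algebras $\mathfrak k_+$ and $\mathfrak k_+\oplus\mathfrak p_-$.

The orbit $A=L\cdot o=\exp\mathfrak p_-$ is totally geodesic, with normal space $\mathfrak p_+$. Every point of $M_0$ is uniquely and continuously written as $e^X\cdot\exp Y$ with $X\in\mathfrak p_-$ and $Y\in\mathfrak p_+$. Also $\operatorname{Ad}(K_+)\mathfrak a=\mathfrak p_+$, and $\operatorname{Ad}(K_+)\mathfrak a^+$ is open in $\mathfrak p_+$.

2\) *A convex distance.* Fix a unit vector $H\in\mathfrak a^+$ and put
$$p(v)=\max_{k\in K}\langle\operatorname{Ad}(k)H,v\rangle,\qquad B=\{v\in\mathfrak p\mid p(v)\le1\}.$$
The function $p$ is sublinear and positive away from $0$. Extend it $G$-invariantly to $TM_0$ and put $\delta(a,y)=p(\log_ay)$. This is a polyhedral Finsler distance as in [10]. Convexity of such distances is a known phenomenon (compare [11]); we include the argument because $p$ need not be symmetric.

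If $b$ is the Busemann function of a ray whose direction is in the $G$-orbit of $H$, then $-db\le p$. Hence $b(a)-b(y)$ is at most the $p$-length of any path from $a$ to $y$. It equals $\delta(a,y)$ when the ray starts at $a$ in a closed chamber containing $\log_ay$. So $\delta$ is the least $p$-length of a path.

In a parallel frame, a Jacobi field satisfies $W''=(\operatorname{ad}X)^2W$. At a given time choose $\xi\in\operatorname{Ad}(K)H$ with $p(W)=\langle\xi,W\rangle$. By (3) we may assume that $\xi,W\in\overline{\mathfrak a^+}$, and then
$$\langle\xi,W''\rangle=\sum_\alpha\alpha(\xi)\,\alpha(W)\,|X_\alpha|^2\ge0,$$
where $X_\alpha$ is the $\mathfrak p_\alpha$-component of $X$. Thus $p(W(t))$ is convex in $t$. Joining corresponding points of two segments by geodesics and integrating, we conclude that $\delta$ is jointly convex.

3\) *The function.* The function $f(y)=\inf_{a\in A}\delta(a,y)$ is convex and $L$-invariant. We claim that
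$$f(\exp Y)=p(Y)\qquad\forall Y\in\mathfrak p_+.\tag{4}$$
We may take $Y\in\mathfrak a$. Let $\xi\in\mathfrak a$ be a Weyl conjugate of $H$ in a closed chamber containing $Y$. Its Busemann function $b$ is convex and has gradient $-\xi\perp A$ at $o$. So $o$ minimizes $b$ on $A$, and
$$\delta(a,\exp Y)\ge b(a)-b(\exp Y)\ge b(o)-b(\exp Y)=p(Y)\qquad\forall a\in A.$$
Equality holds for $a=o$, which proves (4).

The set $\Delta=\{Y\in\overline{\mathfrak a^+}\mid\langle H,Y\rangle=1\}$ is a simplex of positive dimension. Choose $R$ so that $\exp\Delta$ lies in the open ball of radius $R$ about $o$. Choose $Y_0\in\Delta\cap\mathfrak a^+$ and set
$$F=\max\{f,\ d(o,\cdot)/R\},\qquad C=\{F\le1\},\qquad C_0=\{f\le1\},\qquad z=\exp Y_0.$$

4\) *No point of $L\cdot\exp\Delta$ is extreme in $C_0$.* This is clear for $\exp Y$ with $Y$ in the relative interior of $\Delta$. Otherwise $\alpha(Y)=0$ for some simple root $\alpha$, and simple roots are odd. A nonzero $X\in\mathfrak p_\alpha\subset\mathfrak p_-$ commutes with $Y$. Then $\exp(Y+tX)=e^{tX}\cdot\exp Y$ is a geodesic on which $f=1$.

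5\) *Normal vectors.* Let $Y\in\mathfrak p_+$, $p(Y)=1$ and $\nu\in N(\exp Y|C_0)$. We claim that
$$\nu\in N(Y|B)\cap\mathfrak p_+.\tag{5}$$
The differential $D_Y=\sinh(\operatorname{ad}Y)/\operatorname{ad}Y$ of $\exp$ is self-adjoint and invertible, and it fixes the vectors commuting with $Y$. Since $\exp B\subset C_0$, we have $D_Y\nu\in N(Y|B)$. As $B$ is $K$-invariant, $D_Y\nu$ is orthogonal to $[\mathfrak k,Y]$, and so commutes with $Y$. Therefore $\nu=D_Y\nu$.

Further, the Killing field of $X\in\mathfrak p_-$ preserves $C_0$ and has the value $\cosh(\operatorname{ad}Y)X$ at $\exp Y$. Hence $0=\langle\nu,\cosh(\operatorname{ad}Y)X\rangle=\langle\nu,X\rangle$, which proves (5).

6\) *The Hessian at $z$.* Consider the Killing fields from $\mathfrak p_\alpha$ with $\alpha$ odd, and from $\mathfrak k_\alpha$ with $\alpha$ even. At $\exp Y$, $Y\in\mathfrak a^+$, their values fill the corresponding spaces $\mathfrak p_\alpha$. Their lengths are proportional to $\cosh\alpha(Y)$ and $\sinh\alpha(Y)$, respectively.

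Together with (4), this shows that $f$ is smooth near $z$ and that $\nabla f=H$ along $\exp\mathfrak a^+$. In particular, $\mathfrak a$ lies in the kernel of $\operatorname{Hess}f$. A nonzero combination $V$ of the above Killing fields satisfies $Vf=0$, so
$$\operatorname{Hess}f(V,V)=-\langle\nabla f,\nabla_VV\rangle=\tfrac12\,\partial_H|V|^2>0.$$
Thus the Hessian at $z$ is positive semidefinite, with kernel exactly $\mathfrak a$.

7\) *The point $z$ is hidden.* Otherwise take $y_k,\nu_k,y,\nu$ from Lemma 2. The function $f$ is constant on $[y,z]$ near $z$. By step 6, $y=\exp Y$ with $Y\in\mathfrak a$ and $\langle H,Y\rangle=1$. Since $p(Y)\le1$, (3) gives $Y\in\Delta$. In particular, $C$ and $C_0$ agree near $y$.

By (5), $\nu\in N(Y|B)$. Also $\langle\nu,Y_0-Y\rangle=0$, so $\nu\in N(Y_0|B)$. By (3), the only subgradient of $p$ at $Y_0$ is $H$. Hence $\nu=H$.

Write $y_k=g_k\cdot\exp Y_k$ with $g_k\in L$, $g_k\to1$, $Y_k\in\mathfrak p_+$ and $Y_k\to Y$. By (5), the vectors $g_k^{-1}\nu_k$ belong to $N(Y_k|B)\cap\mathfrak p_+$, and they tend to $H$. For large $k$, an element of $K_+$ therefore carries $g_k^{-1}\nu_k$ into $\mathfrak a^+$. By (3), the same element carries $Y_k$ into $\Delta$. So $y_k\in L\cdot\exp\Delta$, and step 4 contradicts the extremality of $y_k$. □

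*Remarks.* 1) The real positive definite matrices of order $n$, with the affine-invariant metric, form the space $SL(n,\mathbb R)/SO(n)\times\mathbb R$. Thus (F) holds there exactly when $n\le2$.

2\) In [1], a violation of (1) is used to leave a non-global point. In Theorem 1 no violation exists, although better feasible points lie arbitrarily close to $z$.

EXAMPLE 1. On positive definite $3\times3$ matrices of determinant one, the function $f$ of the proof is explicit. Put $\Lambda=\operatorname{diag}(1,-1,1)$ and take $H$ proportional to $\operatorname{diag}(1,0,-1)$. Every such matrix is $X=ge^Yg^T$ with $g^T\Lambda g=\Lambda$ and $Y$ diagonal. Then $\Lambda X$ is similar to $\Lambda e^Y$, so up to a positive factor
$$f(X)=\log\frac{\max_i|\lambda_i(\Lambda X)|}{\min_i|\lambda_i(\Lambda X)|}.$$

EXAMPLE 2. Property (F) fails on $M_1\times M_2$ for any two non-flat Hadamard manifolds. In $M_i$ choose a point $o_i$ and two orthogonal directions spanning a plane of negative curvature. Let $I_i$ be a segment in the first direction with midpoint $o_i$. Let $x_i$ lie at distance $1$ from $o_i$ in the second direction. Put
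$$f(y)=d(y_1,I_1)+d(y_2,I_2),\qquad x=(x_1,x_2),\qquad\text{so that } f(x)=2.$$

At an endpoint $p$ of $I_i$, the derivative of $d(\cdot,I_i)$ in the direction $\log_px_i$ equals $d(p,x_i)\sin\angle_p(x_i,o_i)$. By triangle comparison this is at most $1$. Equality would make the triangle flat [16, II.2.9], which is excluded. Choose $c\in(1,2)$ so that these four derivatives are at most $c-1$.

Let $y$ be an extreme point of $\{f\le c\}$. If both distances in $f(y)$ were positive, we could increase one and decrease the other at the same rate along a geodesic through $y$. So, say, $y_1\in I_1$. Then $y_1$ is an endpoint of $I_1$ and $d(y_2,I_2)=c$. Consequently
$$f'(y;\log_yx)\le(c-1)+(1-c)=0.$$
Thus (1) holds for $D=\{z,x\}$ whenever $f(z)=c$, although $f(x)>c$.

## 4. Inclusion into a compact convex set

THEOREM 2. *A symmetric Hadamard manifold $M_0\times\mathbb R^m$ has property (S) if and only if $M_0$ is a point or a real hyperbolic space.*

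The main step is a counterexample in the complex hyperbolic plane. For a hypersurface with unit normal $\nu$, we write $\mathrm{II}(w,w)=\langle\nabla_w\nu,w\rangle$. Signed distances increase in the direction of $\nu$. The next lemma is standard (compare [13]).

LEMMA 4. i) *Let $F$ be the signed distance to a smooth hypersurface with $\mathrm{II}\ge0$ near its point $p$. If $F\le0$ on a geodesic passing through $p$, then $F=0$ on that geodesic near $p$.*

ii) *Let $\Omega$ be a connected open subset of a Hadamard manifold. Suppose that every segment in $\overline\Omega$ with endpoints in $\Omega$ lies in $\Omega$. Then $\Omega$ is convex.*

*Proof.* i) We have $\operatorname{Hess}F\ge0$ on the hypersurface, so $\operatorname{Hess}F\ge-C|F|$ nearby for some constant $C$. Along the geodesic, $u=-F\ge0$ satisfies $u''\le Cu$ and $u(0)=u'(0)=0$. Hence $u=0$.

ii) The set of pairs joined by a segment in $\Omega$ is nonempty, open and closed in $\Omega\times\Omega$. □

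PROPOSITION 2. *The complex hyperbolic plane contains a compact convex set with nonempty interior that has a hidden point.*

*Proof.* Equip $\mathbb C^3$ with the form $(a,b)=-a^0\bar b^0+a^1\bar b^1+a^2\bar b^2$. The complex hyperbolic plane is $\{(P,P)=-1\}/U(1)$. Its tangent vectors are represented by vectors orthogonal to $P$, its metric is $\operatorname{Re}(\cdot,\cdot)$, and its complex structure $J$ is multiplication by $i$. For a unit vector $e$ and $v\perp e$,
$$R(v,e)e=-v-3\langle v,Je\rangle Je.\tag{6}$$

We construct a convex hypersurface ruled by segments whose ends lie on other geodesics. We then close it up to a convex body.

1\) *A Legendrian surface.* The vectors
$$V_0=(-i\sqrt{22},\,2\sqrt2,\,5),\qquad V_1=(i\sqrt{22},\,2\sqrt2,\,-6),\qquad V_2=(2\sqrt{22},\,i\sqrt2,\,8i)$$
are pairwise orthogonal, with squares $11$, $22$ and $-22$. Let $Z(a^0,a^1,a^2)=(a^1,a^0,0)$. This operator is skew-Hermitian, and $e^{tZ}$ translates along the *axis* $\gamma(t)=[\cosh t,\sinh t,0]$. For $\tau$ near $0$ put
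$$n(t,\tau)=e^{tZ}(V_0+V_1\cosh\tau+V_2\sinh\tau)/\sqrt{33}.$$
Then $(n,n)=1$, and $\sqrt{33}\,n(0,\tau)$ equals
$$\Big(\sqrt{22}\,[2\sinh\tau+i(\cosh\tau-1)],\ \ \sqrt2\,[2\cosh\tau+2+i\sinh\tau],\ \ 5-6\cosh\tau+8i\sinh\tau\Big).$$
The product $n^0\bar n^1$ is real, so $(n_t,n)=(Zn,n)=0$. Also $(n_\tau,n)=0$.

Write $n_X$ and $n_{XY}$ for first and second derivatives in the $(t,\tau)$-plane. Differentiating the two identities shows that $g(X,Y)=(n_X,n_Y)$ is real, and that $c(X,Y,W)=\operatorname{Im}(n_{XY},n_W)$ is totally symmetric.

At the origin, $n_t=(4\sqrt2,0,0)/\sqrt{33}$ and $n_\tau=V_2/\sqrt{33}$. So $g$ is Lorentzian nearby, with $\partial_t$ and $\partial_\tau$ in the same time cone. Choose a $g$-orthonormal frame $E_0,E_1$ such that $\partial_t$ and $\partial_\tau$ are positive multiples of $E_0$ and $\cosh s_0\,E_0+\sinh s_0\,E_1$, where $s_0=s_0(\tau)>0$. At the origin,
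$$n_{E_0}=(1,0,0),\qquad n_{E_1}=(0,i\sqrt2,8i)/\sqrt{66},\qquad\cosh s_0=2.\tag{7}$$

The cubic form vanishes on $\partial_t$, because $(Z^2n,Zn)=-(Zn,n)=0$. It vanishes on $\partial_\tau$, because $(n_{\tau\tau},n_\tau)=0$. Moreover $c(E_0,E_1,E_1)=0$. To see this, translate in $t$ so that $n^0=0$. Then $n_t=(n^1,0,0)$, so the zeroth coordinate of $n_{E_1}$ vanishes, and $(Zn_{E_1},n_{E_1})=0$.

Consequently, for $X=x_0E_0+x_1E_1$,
$$c(X,X,X)=\kappa\,x_1(x_1^2-k^2x_0^2),\qquad k=\tanh s_0.\tag{8}$$
At the origin $c(\partial_t,\partial_t,\partial_\tau)=-8/33$. Hence $\kappa>0$ for small $\tau$.

2\) *The ruled hypersurface.* Put
$$X=\cosh s\,E_0+\sinh s\,E_1,\qquad X^\perp=\sinh s\,E_0+\cosh s\,E_1,\qquad P(t,\tau,s)=n_X.$$
The curves $s\mapsto[P]$ are unit speed geodesics, which we call *rulings*. The unit vector $\nu=in$ is parallel along each ruling and is orthogonal to the complex line spanned by its tangent. By (8),
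$$c_0:=c(X,X,X)=\kappa\sinh s\,(\sinh^2s-k^2\cosh^2s),$$
$$c_2:=c(X,X^\perp,X^\perp)=\kappa\sinh s\,\big((1-k^2)\cosh^2s+k^2/3\big).$$

Consider a curve in the parameter space with velocity $(Y,\dot s)$, where $Y=y_0X+y_1X^\perp$. The part of $\dot P$ orthogonal to $P$ is
$$y_0\,n+\big(\lambda+i\,c(X,X^\perp,Y)\big)\,n_{X^\perp},$$
where $\lambda$ is real and $\lambda-\dot s$ is linear in $Y$. For $s>0$ we have $c_2>0$. So $[P]$ parametrizes an immersed hypersurface $\Gamma$ with normal $\nu$.

The horizontal lift of the curve is $e^{i\omega}P$, with $\dot\omega=c(X,X,Y)$. Therefore
$$\begin{aligned}\mathrm{II}&=\operatorname{Re}(i\dot n-\dot\omega n,\ \dot P+i\dot\omega P)\\&=c(X,Y,Y)+2c(X,X,Y)\,g(X,Y)=-c_0y_0^2+c_2y_1^2.\end{aligned}\tag{9}$$
For $0<s<s_0$ this form is positive semidefinite, and its kernel is the direction of the ruling.

Let $\ell$ be the ruling with $t=\tau=0$ and $0\le s\le s_0$. Denote its ends by $o=\ell(0)$ and $q=\ell(s_0)$, and its midpoint by $z$. Away from $o$, let $F$ be the signed distance to the part of $\Gamma$ near $\ell$.

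3\) *The end $q$.* The points with $s=s_0$ form a surface $\Sigma$, on which
$$P=e^{tZ}(V_1\sinh\tau+V_2\cosh\tau)/\sqrt{22}.$$
Its $\tau$-curves are geodesics. Along them, the unit tangent $e=e^{tZ}(V_1\cosh\tau+V_2\sinh\tau)/\sqrt{22}$ and the vector $u=e^{tZ}V_0/\sqrt{11}$ are parallel. We have $\nu=(Ju+\sqrt2\,Je)/\sqrt3$.

The real symmetric form $\operatorname{Im}(Za,b)$ vanishes on the diagonal at every $n(0,\tau)$. On the real span of $V_0,V_1,V_2$, its quadratic form is thus proportional to $a_1^2-a_2^2-a_0^2$, where $a_j$ are the coefficients. It follows that $(ZP,e)$ and $(ZP,u)$ are real. So the tangent plane of $\Sigma$ is spanned by $e$ and $u$, and it is parallel along the $\tau$-curves.

In particular, $\nabla_{\partial_t}e=\nabla_e\partial_t$ is tangent to $\Sigma$. Hence $\langle\nabla_YJe,Y\rangle=-\langle\nabla_Ye,JY\rangle=0$ for all $Y$ tangent to $\Sigma$. This shows that $\Sigma$ has the same second fundamental form for $\nu$ as for
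$$\nu'=(Ju-\sqrt2\,Je)/\sqrt3.$$
By (9), this form is positive semidefinite with kernel $\mathbb Re$.

Near $q$, choose a smooth hypersurface $\Gamma'\supset\Sigma$ with normal $\nu'$ along $\Sigma$. Its remaining tangent direction is $v'=-(\sqrt2\,Ju+Je)/\sqrt3$, and $\langle v',\nu\rangle<0$. We may prescribe $\mathrm{II}'(v',v')$ freely. Since $\nabla_e\nu'=0$, a large value makes $\mathrm{II}'$ positive semidefinite along $\Sigma$, with kernel $\mathbb Re$.

The least eigenvalue of $\mathrm{II}'$ is then smooth near $q$ and vanishes on $\Sigma$. By the Codazzi equation and (6), its derivative in the direction $v'$ is
$$(\nabla_{v'}\mathrm{II}')(e,e)=(\nabla_e\mathrm{II}')(v',e)-\langle R(v',e)e,\nu'\rangle=3\langle v',Je\rangle\langle\nu',Je\rangle=\sqrt2.$$
Thus $\mathrm{II}'>0$ on $\Gamma'\cap\{F<0\}$ near $q$.

Let $F'$ be the signed distance to $\Gamma'$. From (7) we compute $\langle\ell'(s_0),Je\rangle=-1/\sqrt3$, so
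$$\langle\ell'(s_0),\nu'\rangle=2\sqrt2/3>0.\tag{10}$$
Hence, near $q$, the part of $\Gamma$ where $F'<0$ is the part where $s<s_0$.

4\) *The end $o$.* All points with $s=0$ lie on the axis. Use Fermi coordinates $(t,w,\eta)\in\mathbb R\times\mathbb C\times\mathbb R$ along it, where $w$ corresponds to the last coordinate of $\mathbb C^3$ and $\eta$ to $J\gamma'$. The group $e^{tZ}$ acts by translation in $t$.

Put $\phi=\arg n^1=\tau/4+O(\tau^3)$. The initial velocity of a ruling has $w$-component a positive multiple of $e^{-i\phi}\partial_\tau n^2$. Its argument is $\pi/2+\tau/2+O(\tau^2)$. Writing $w=\rho e^{i\theta}$, we may therefore use $(\rho,\theta)$ in place of $(s,\tau)$. Near $o$, the hypersurface $\Gamma$ is a graph
$$\eta=\chi(\rho,\theta),\qquad\chi(0,\theta)=0,$$
with $\chi$ smooth, over a narrow closed sector around $\theta=\pi/2$.

In the components $(w,\eta)$, the initial velocity of $\ell$ and the normals at $s=0$ are
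$$v=(8i,\sqrt2)/\sqrt{66},\qquad\nu(\tau)=\big(ie^{-i\phi}n^2,\ \sqrt{1-|n^2|^2}\,\big).$$
So $\nu$ points towards increasing $\eta$. Since $\sqrt{33}\,n^2=-1+8i\tau-3\tau^2+O(\tau^3)$, we obtain
$$\langle\nu(\tau),v\rangle=-\tau^2/(2\sqrt2)+O(\tau^3).$$
Let $\tau_\pm\ne0$ correspond to the two sides of the sector, and let $u_\pm$ be their outer unit normals in the $w$-plane. If the sector is narrow enough, then
$$\langle\nu(\tau_\pm),v\rangle<0,\qquad\langle u_\pm,v\rangle<0.\tag{11}$$

Isometries act transitively on Hermitian orthonormal frames. So we can move a small piece of $\Gamma$ around $z$ to a hypersurface $\Gamma_\pm$ that contains the axis near $o$ and has normal $u_\pm$ along it. Let $F_\pm$ be the signed distances to these two hypersurfaces.

By (9), their second fundamental forms are nonnegative, and positive definite transversally to the axis. The Christoffel symbols of Fermi coordinates vanish along the axis. Consequently, near $o$,
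$$\begin{aligned}F_\pm\le0\text{ and }(w,\eta)\ne0\ &\Longrightarrow\ \langle u_\pm,w\rangle<0,\\F_\pm=0\ &\Longrightarrow\ \langle u_\pm,w\rangle=O(|w|^2+\eta^2).\end{aligned}\tag{12}$$
In particular, off the axis the set $\{F_+\le0,\ F_-\le0\}$ lies over the open sector.

5\) *The convex set.* Choose $r$ so small that the descriptions in steps 3 and 4 hold in the disjoint balls $B(q,3r)$ and $B(o,3r)$. By (10) and (11) we may also assume that, on the interior of $\ell$, we have $F'<0$ in the first ball and $F_\pm<0$ in the second.

Let $O$ be the open $\varepsilon$-neighbourhood of $\ell$, which is convex. Consider the points of $O$ that satisfy
$$\begin{aligned}&F_+<0,\quad F_-<0,\quad\eta<\chi&&\text{in }B(o,2r),\\&F<0&&\text{outside }B(o,r),\\&F'<0&&\text{in }B(q,2r).\end{aligned}\tag{13}$$
Take $\varepsilon$ small. At distances between $r$ and $2r$ from the respective end, the inequalities for $F_\pm$ and $F'$ then hold automatically in $\overline O$, and $\eta<\chi$ is equivalent to $F<0$. So (13) defines an open set. Let $\Omega$ be its component adjacent to $z$.

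Suppose that a segment in $\overline\Omega$ with endpoints in $\Omega$ leaves $\Omega$, and let $p$ be its first point outside $\Omega$. Then $p\in O$, so one of the inequalities (13) becomes an equality at $p$. Points of the axis near $o$ satisfy $F_\pm=0$. Thus, if $p\notin\Sigma$, then $p$ lies on one of $\Gamma_\pm,\Gamma,\Gamma'$, at a place where that hypersurface is smooth and has $\mathrm{II}\ge0$ nearby. Lemma 4 i) contradicts the choice of $p$.

If $p\in\Sigma$, both $F$ and $F'$ have a local maximum at $p$ along the segment. So the segment is tangent to $\Sigma$ and has $\mathrm{II}\le0$ in its direction. That direction must be $\pm e$, and then the segment runs in $\Sigma$ near $p$. This is again a contradiction.

By Lemma 4 ii), $\Omega$ is convex. Put $C=\overline\Omega$.

6\) *Non-extreme points.* Consider a point of $C\cap O$ off the axis at which the active constraints in (13) have a common direction of strict decrease. Near such a point, the set (13) is the region below a Lipschitz graph, so it coincides there with $\Omega$. Every such direction belongs to the tangent cone of $C$.

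In particular, membership in $C$ is locally constant on the part of $\Gamma\cap O$ where the other constraints are strict. By (10) and (11), this part contains the interiors of the rulings $e^{tZ}\ell$ for small $t$. So these rulings lie in $C$. It follows that $C$ contains the axis near $o$, and that $C=\{F\le0,\ F'\le0\}$ near $q$.

Hence none of the following points is extreme: points of the axis near $o$, points of $\Sigma$ near $q$, and points of $\Gamma\cap O$ at which the other constraints are strict.

7\) *The point $z$ is hidden.* Otherwise take the sequences from Lemma 2. Near $z$ the segment $[y,z]$ runs in $\Gamma$, so by (9) it follows $\ell$. By (10) and (11), the geodesic extending $\ell$ leaves $C$ at $o$ and at $q$. Hence $y\in\ell$. By step 6, no extreme points accumulate at an interior point of $\ell$. So $y=q$ or $y=o$.

If $y=q$, then $y_k\in\Gamma'\setminus\Sigma$ for large $k$, and so $\nu_k\to\nu'$. But (10) gives $\langle\nu',\log_qz\rangle<0$, contrary to Lemma 2.

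If $y=o$, then $y_k$ is off the axis and lies on $\Gamma_+$ or $\Gamma_-$. The directions of $\log_{y_k}x_k$ tend to $v$, and $\nabla F_\pm(y_k)\to u_\pm$. For those $y_k$ that also lie on $\Gamma$, we have $\eta=O(\rho)$. By (12), their angle $\theta$ approaches a side of the sector, so the normals of $\Gamma$ at these points accumulate only at $\nu(\tau_\pm)$.

By (11), for large $k$ the vector $\log_{y_k}x_k$ is a direction of strict decrease for all active constraints. By step 6 it lies in $T(y_k|C)$. This contradicts $\langle\nu_k,\log_{y_k}x_k\rangle>0$. □

*Proof of Theorem 2.* Euclidean space has property (S) [1, 4]. The Klein model of real hyperbolic space preserves segments, extreme points and the relation of detection. So real hyperbolic space has property (S), and Proposition 1 extends it to products with $\mathbb R^m$.

If $\operatorname{rank}M_0\ge2$, then (S) fails by Theorem 1 and Lemma 1. The remaining cases are the complex and quaternionic hyperbolic spaces of dimension at least two over their fields, and the octonionic hyperbolic plane. Up to scale, each contains a totally geodesic complex hyperbolic plane. The extreme points and tangent cones of a convex subset of that plane do not depend on the ambient space. Proposition 2 therefore disproves (S) in all these cases. □

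*Remarks.* 1) On a rank-one space other than a real hyperbolic space or the complex hyperbolic plane, the counterexample just given has empty interior. We do not know whether one with nonempty interior exists there.

2\) Every Hadamard surface has property (S). Let $y_0\in C$ be nearest to $x\notin C$. It detects $x$, so suppose that it is not extreme. Then it is interior to a segment in $C$ orthogonal to $\log_{y_0}x$. The complete geodesic through this segment bounds a closed half-plane that contains $C$ and does not contain $x$. An endpoint of the intersection of this geodesic with $C$ is extreme and detects $x$.

EXAMPLE 3. In dimension three, (S) is unstable. Write the metric of hyperbolic 3-space as $dt^2+\cosh^2t\,g_0$, where $g_0$ is the metric of the plane $\Pi=\{t=0\}$. Use Klein coordinates $(a,b)$ on $\Pi$, with origin $z$. Let $\psi_1,\psi_2\ge0$ be smooth functions that are positive exactly for $|a|<1/4$ and for $|a|>1/4$, respectively. Put
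$$\beta=\psi_1(a)\,db^2+\psi_2(a)\,da^2,\qquad\ell=\{|a|\le1/4,\ b=0\}\subset\Pi.$$

Add $\varepsilon t\zeta\beta$ to the metric, where $\zeta\ge0$ is a compactly supported smooth function equal to $1$ on a large ball about $z$. For small $\varepsilon>0$ this gives a Hadamard metric, arbitrarily close to the hyperbolic one in $C^\infty$. The plane $\Pi$ keeps its induced metric and acquires $\mathrm{II}=\varepsilon\zeta\beta/2\ge0$. By Lemma 4, the half-space $\{t\le0\}$ is convex. Let $C$ be its intersection with a closed ball about $z$ that lies in $\{\zeta=1\}$ and contains $\ell$ in its interior.

Every point of $\Pi$ near $\ell$ is interior to a Klein segment along which $\beta$ vanishes. This segment is horizontal if $|a|<1/4$ and vertical otherwise. Such segments are geodesics of the new metric, so $C$ has no extreme points near $\ell$. On the other hand, a geodesic from $z$ in $\operatorname{bd}C$ must be horizontal and cannot pass the ends of $\ell$. By Lemma 2, $z$ is hidden.

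## 5. Conclusion

For the reduction of global optimality conditions to extreme points on Hadamard manifolds, we have proved the following.

- On a symmetric space $M_0\times\mathbb R^m$, the subdifferential condition (1) is sufficient for all finite convex functions, at levels above the infimum with compact Lebesgue set, exactly when $\operatorname{rank}M_0\le1$.
- On the same spaces, the normal cone condition (2) characterizes inclusion into every compact convex set exactly when $M_0$ is a point or a real hyperbolic space.
- Without symmetry, property (F) holds for negatively curved manifolds and their products with $\mathbb R^m$, and fails for products of two non-flat factors.
- Property (S) holds in dimension two, and can fail in dimension three with curvature arbitrarily close to $-1$.
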